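# Extended formulations for totally bimodular integer hulls: compact for cones, exponential in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paat, Walsh and Xu give compact extended formulations for the integer hull of a translated cone whose constraint matrix is strictly $\Delta$-modular and cographic. We show that the cographic assumption can be replaced by a constant bound on all subdeterminants. In particular, let $A$ be an integer matrix of full column rank whose subdeterminants are at most $3$ in absolute value, and let $b$ be an integer vector in its column span. Then the integer hull of $Ax\le b$ has an extended formulation of polynomial size. Up to the degree of the polynomial, this generalizes the theorem of Conforti et al. on stable set polytopes of graphs without two disjoint odd cycles. The assumption on $b$ cannot be dropped, even for the bound $2$: there are subcubic $n$-node graphs without two disjoint odd cycles whose matching polytopes have extension complexity $2^{\Theta(\sqrt n)}$.

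## 1 Introduction

Given $A\in\mathbb Z^{m\times n}$ of rank $n$ and $b\in\mathbb Z^m$, consider the integer hull
$$\mathcal P_I(A,b):=\operatorname{conv}\{x\in\mathbb Z^n: Ax\le b\}.$$
The matrix $A$ is **$\Delta$-modular** if its $n\times n$ subdeterminants are at most $\Delta$ in absolute value, and **strictly $\Delta$-modular** if they all lie in $\{0,\pm\Delta\}$. It is **totally $\Delta$-modular** if its subdeterminants of every order are at most $\Delta$ in absolute value. For $\Delta=2$ one says **bimodular**, and totally $1$-modular matrices are **totally unimodular (TU)**.

A well-known conjecture asserts that one can optimize over $\mathcal P_I(A,b)$ in polynomial time when $\Delta$ is fixed. This holds for bimodular matrices [3]. It also holds for totally $\Delta$-modular matrices that have two nonzeros per row [10], or that become transposed network matrices after deleting a bounded number of rows and columns [2]. See [17] for the strictly $\Delta$-modular case.

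The polyhedral counterpart of the conjecture concerns **extended formulations**, which describe a polyhedron $\mathcal E$ as an affine image of the solution set of a linear system. The **size** of a formulation is its number of inequalities. The minimum size is the **extension complexity** $\operatorname{xc}(\mathcal E)$.

Let $\operatorname{ocp}(G)$ be the maximum number of node-disjoint odd cycles in a graph $G$. The incidence matrix of $G$ is totally bimodular if $\operatorname{ocp}(G)\le1$ [13]. Conforti et al. [8] prove that the stable set polytope of such a graph has quadratic extension complexity. They first pass to a **translated cone**, that is, a system with $b$ in the column span $\operatorname{span}(A)$. Paat, Walsh and Xu [19] generalize the $4$-connected case: for fixed $\Delta$, they obtain compact formulations for all strictly $\Delta$-modular translated cones whose row matroid is cographic.

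On the negative side, bimodular integer hulls can have superpolynomial extension complexity [7, 14], and the example of Cevallos et al. [7] is even a translated cone. However, both constructions use a dense parity row, which creates large subdeterminants of smaller order. In this paper we study what happens when all subdeterminants are bounded, as they are in the theorem of Conforti et al.

## 2 Results

Our main result needs no cographic assumption.

**Theorem 1.** *Fix $\Delta\in\mathbb N$. Let $A\in\mathbb Z^{m\times n}$ have rank $n$ and let $b\in\mathbb Z^m$. Suppose that*

*(i) $A$ is strictly $D$-modular for some $D$,*

*(ii) $A$ is totally $\Delta$-modular, and*

*(iii) $b\in\operatorname{span}(A)$.*

*Then $\mathcal P_I(A,b)$ has an extended formulation whose size is polynomial in $m$.*

Conditions (i) and (iii) are those of [19], and Condition (ii) replaces their cographic condition. Neither theorem contains the other. The degree of our polynomial depends on $\Delta$, and we make no claim about the time needed to find the formulation.

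For small $\Delta$, Condition (i) can be omitted. This settles all totally bimodular translated cones.

**Corollary 1.** *If $A\in\mathbb Z^{m\times n}$ is totally $3$-modular of rank $n$ and $b\in\operatorname{span}(A)\cap\mathbb Z^m$, then $\mathcal P_I(A,b)$ has an extended formulation whose size is polynomial in $m$.*

The edge-node incidence matrix $A$ of a connected non-bipartite graph has full column rank and satisfies $\mathbf 1\in\operatorname{span}(A)$. The stable set polytope of the graph is $\mathcal P_I(A,\mathbf 1)\cap[0,1]^n$ by [8, Lemma 8]. Thus, Corollary 1 recovers a polynomial bound for every graph with $\operatorname{ocp}(G)\le 1$, although not the quadratic bound of [8].

Transposing the incidence matrix turns stable sets into matchings and preserves total bimodularity. The new system is not a cone, and it behaves very differently.

**Theorem 2.** *For infinitely many $n$, there is an $n$-node graph $G$ with maximum degree $3$ and $\operatorname{ocp}(G)\le1$ whose matching polytope has extension complexity $2^{\Theta(\sqrt n)}$.*

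Hence, Corollary 1 fails without Condition (iii), already for totally bimodular systems whose integer hulls are $0/1$ polytopes. The graphs in Theorem 2 are projective-planar. In contrast, *perfect* matching polytopes have compact formulations on every fixed surface [4, 11]. We prove Theorem 2 in Section 6.

We now outline the proof of Theorem 1. As in [19], the slack vectors are the nonnegative integer vectors in the kernel of a TU matrix $R$ that satisfy a congruency constraint. Condition (ii) lets us write this constraint with weights that are bounded on every circuit of $R$. Our main technical result, Proposition 1, gives compact formulations for circuits of prescribed weight under this hypothesis.

To prove it, we use Seymour's decomposition [23], as is done for bimodular programs in [3] and for matroid polytopes in [1]. One type of piece is handled by the walks used in [8, 19], and the other by a structure theorem of Aprile et al. [2]. That theorem requires bounded circuit weights. The key step, Lemma 6, shows that a piece still has bounded circuit weights after all of its neighbors are replaced by columns listing their possible contributions. Section 4 contains the lemmas, and Section 5 completes the proof.

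Proposition 1 also applies to TU cones with a few side constraints; see Section 7.

**Corollary 2.** *Fix $k,\Delta\in\mathbb N$. Let $A\in\mathbb Z^{m\times n}$ be TU of rank $n$, and let $C\in\mathbb Z^{k\times n}$ be such that appending its rows to $A$ gives a $\Delta$-modular matrix. For every $d\in\mathbb Z^k$, the polyhedron $\operatorname{conv}\{x\in\mathbb Z^n:Ax\le0,\ Cx\le d\}$ has an extended formulation whose size is polynomial in $m$, independently of $d$.*

## 3 Preliminaries and notation

We write $\|\cdot\|$ for the maximum norm and $f|_X$ for the restriction of a vector $f$ to $X$, extended by zeros when needed. A set of column indices is identified with the corresponding columns when we speak of span or independence. The column matroid of $R$ is $M(R)$; see [18] for matroid terminology. In Section 5, $M(R)$ will be dual to the row matroid of $A$, so the cographic case of [19] is our graphic case.

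**Flows and circuits.** Let $R$ be TU with column set $E$. A **flow** is a vector in $\ker R$. A **circuit** is a flow in $\{0,\pm1\}^E$ whose support is minimal among nonzero flows. A circuit **conforms** to $f$ if each of its nonzero entries has the sign of the corresponding entry of $f$. Let $\nu(f)$ be the dimension of the space of flows supported in $\operatorname{supp}f$. We use three standard facts [18, 22].

- **(F1)** Every nonzero flow of minimal support is a multiple of a circuit. Hence, a column has coordinates in $\{0,\pm1\}$ with respect to any independent set of columns that spans it.
- **(F2)** Every integer flow is a sum of circuits that conform to it. Every flow $f$ is a nonnegative combination of at most $\nu(f)$ such circuits.
- **(F3)** Two TU matrices with the same column matroid have the same kernel after some columns are negated.

A pair $(R,W)$ is **$(k,\Delta)$-bounded** if $R$ is TU, $W\in\mathbb Z^{k\times E}$, and $\|Wg\|\le\Delta$ for every circuit $g$. We call $Wf$ the **weight** of $f$. By (F2), every flow $f$ of such a pair satisfies
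$$\|Wf\|\le\nu(f)\,\|f\|\,\Delta.\tag{1}$$

For $y=(y^+,y^-)\in\mathbb R^E\times\mathbb R^E$, set $\bar y:=y^+-y^-$. For $f\in\mathbb R^E$, let $\hat f$ be the pair formed by the positive and negative parts of $f$. A **circuit formulation of size $s$** for $(R,W)$ assigns to every $h\in\mathbb Z^k$ with $\|h\|\le\Delta$ a finite set $\mathcal Y_h\subseteq\mathbb Z_+^E\times\mathbb Z_+^E$ such that

- $R\bar y=0$ and $W\bar y=h$ for all $y\in\mathcal Y_h$,
- $\hat g\in\mathcal Y_h$ for every circuit $g$ of weight $h$, and
- $\operatorname{xc}(\operatorname{conv}\mathcal Y_h)\le s$.

This notion depends on $R$ only through its kernel. A class of regular matroids is **tame** if, for all $k$ and $\Delta$, the $(k,\Delta)$-bounded pairs with $M(R)$ in the class have circuit formulations of size polynomial in $|E|$. Matroids of bounded size form a tame class, because their circuits can be listed.

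**Sum trees.** We use two decompositions of a regular matroid $M$ along a tree with $O(|E|)$ nodes.

- **(D1)** If $M$ is connected and has at least three elements, then it is obtained by $2$-sums along a tree from $3$-connected matroids that are isomorphic to minors of $M$ [18, Section 8.3].
- **(D2)** If $M$ is $3$-connected and is not the ten-element matroid $R_{10}$, then it is obtained by $3$-sums along a tree, performed in any order, from graphic and cographic matroids. This is the tree form of Seymour's theorem [23]; see [1, Theorem 6] and [9].

The matroids at the nodes are the **pieces**. Two adjacent pieces share a set $T$, which is one element in (D1) and a triangle in (D2).

Suppose $M=M(R)$. Performing the sums after adding parallel copies of the shared elements gives a regular matroid that contains $M$ and all pieces. By (F3), we may therefore assume that $R$ and the shared elements are columns of one TU matrix. We choose signs so that the columns of each shared triangle add up to $0$. If $X\subseteq E$ consists of the elements on one side of the tree edge for $T$, then
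$$\operatorname{span}X\cap\operatorname{span}(E\setminus X)=\operatorname{span}T.\tag{2}$$

**Graphs with bounded bond weights.** A **docset** of a graph $G=(V,E)$ is a set $S\subseteq V$ such that $S$ and $V\setminus S$ both induce nonempty connected subgraphs. The next theorem combines two results of Aprile et al. They show that its hypothesis excludes a large $K_{2,t}$ minor rooted at $Z$, and they decompose the graphs without such a minor.

**Theorem 3 (Aprile et al. [2]).** *For all $k,\Delta$ there is an $\ell$ with the following property. Let $G=(V,E)$ be $3$-connected. Let $w:V\to\mathbb Z^k$ have support $Z$ and satisfy $w(V)=0$ and $\|w(S)\|\le\Delta$ for every docset $S$. Then $G$ has a rooted tree-decomposition with at most $|V|^\ell$ nodes such that*

*(a) adjacent bags share at most $\ell$ vertices,*

*(b) every node has at most $\ell$ children, apart from leaves whose vertices in $Z$ all lie in the bag of their parent, and*

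*(c) for every bag $B$, the docsets $S$ give at most $|V|^\ell$ different sets $S\cap Z\cap B$.*

## 4 Lemmas for Theorem 1

We assemble our formulations with a polyhedral version of dynamic programming, in the spirit of [15, 16].

A **scheme** consists of a finite set of **atoms**, a finite ordered set of **symbols**, and a finite list of **rules** for each symbol. A rule for $\sigma$ is a finite set of nonnegative integer vectors indexed by the atoms and the symbols before $\sigma$. The vectors **generated** by $\sigma$ are defined recursively: choose $u$ in a rule for $\sigma$, take its restriction to the atoms, and add $u_\tau$ vectors generated by $\tau$ for every symbol $\tau$. The **size** of the scheme is the sum of $1+\operatorname{xc}(\operatorname{conv}\rho)$ over all rules $\rho$.

**Lemma 1.** *If a symbol $\sigma$ generates some vector, then the convex hull of the vectors it generates has extension complexity at most the size of the scheme.*

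*Proof.* Remove each symbol $\tau$ that generates nothing, restrict all rules to the face $u_\tau=0$, and discard empty rules. For every remaining rule $\rho$, introduce variables $\lambda_\rho\ge0$ and $u^\rho\in\lambda_\rho\operatorname{conv}\rho$. The latter constraint is obtained by homogenizing a formulation of $\operatorname{conv}\rho$. For every symbol $\tau$, impose
$$\sum_{\rho\text{ a rule for }\tau}\lambda_\rho=[\tau=\sigma]+\sum_\rho u^\rho_\tau,$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Let $y$ be the restriction of $\sum_\rho u^\rho$ to the atoms. Every vector generated by $\sigma$ arises as such a $y$, by counting the uses of each rule.

Conversely, fix a cost vector $c$ on the atoms, and let $c_\tau$ be the minimum cost of a vector generated by $\tau$. Every rule $\rho$ for $\tau$ satisfies $c^\top u^\rho\ge\lambda_\rho c_\tau$. Summing over all rules and using the equations gives $c^\top y\ge c_\sigma$. As $c$ is arbitrary, $y$ lies in the required convex hull. ∎

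In this section, the atoms are always the $2|E|$ coordinates of $(y^+,y^-)$. We start with the two types of pieces. The first argument adapts the layered graphs of [8, 19].

**Lemma 2.** *The graphic matroids form a tame class.*

*Proof.* By (F3), assume that $R$ is the node-arc incidence matrix of a directed graph without isolated nodes. After subtracting integer combinations of rows of $R$, we may assume that $W$ vanishes on a spanning forest. The fundamental circuits then show that every column of $W$ has norm at most $\Delta$.

Use a symbol $(u,v,h,j)$ for the walks from $u$ to $v$ that have weight $h$ and $j\le|E|$ steps, where arcs may be traversed in either direction. Only weights with $\|h\|\le|E|\Delta$ occur. The rules are single vectors that append one arc to a shorter walk. Let $\mathcal Y_h$ consist of the vectors of closed walks of weight $h$ generated in this way, and apply Lemma 1. ∎

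**Lemma 3.** *The $3$-connected cographic matroids form a tame class.*

*Proof.* Assume $|E|\ge4$. By (F3), there is an oriented $3$-connected graph $G=(V,E)$ such that the flows of $R$ are the vectors $\nabla x$ for $x\in\mathbb R^V$, where $(\nabla x)_{(v,v')}:=x_{v'}-x_v$. The circuits are the vectors $\nabla\mathbf 1_S$ for docsets $S$. Set $w(v):=W\nabla\mathbf 1_{\{v\}}$. Singletons are docsets, so $\|w(v)\|\le\Delta$.

Apply Theorem 3, and merge the exceptional leaves in (b) into their parents. This preserves (a) and (c), and now every node has at most $\ell$ children. Assign each edge to one bag containing its ends. For a node $t$ with bag $B_t$, let $I_t$ be the intersection of $B_t$ with the parent bag, with $I_t=\varnothing$ at the root. Let $Z_t$ be the union of $Z\cap B_t$, $I_t$, and the sets $I_i$ of the children $i$ of $t$. The docsets $S$ give polynomially many sets $P=S\cap Z_t$.

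The symbols are the triples $(t,J,h)$ with $J\subseteq I_t$ and $\|h\|\le|V|\Delta$. For each $P$ as above and each choice of weights $h_i$ for the children, create a rule for
$$\Big(t,\ P\cap I_t,\ w(P\setminus I_t)+\sum_i h_i\Big),$$
provided this is a symbol. The vectors in the rule use each symbol $(i,P\cap I_i,h_i)$ once. Their atom part is any $0/1$ vector $y$ on the edges assigned to $t$ such that $\bar y=\nabla x$ on those edges, for some $x\in\{0,1\}^{B_t}$ that agrees with $\mathbf 1_P$ on $Z_t$. The constraints on $(x,y)$ are TU, so the rule has a formulation of size $O(|E|)$.

Let $\mathcal Y_h$ be generated by $(\text{root},\varnothing,h)$. In any derivation, the local vectors $x$ agree on the sets $I_t$. Hence, they combine into one $x\in\{0,1\}^V$ with $\bar y=\nabla x$. Each vertex of $Z$ is counted once, at the highest bag containing it, so $W\bar y=h$. Conversely, each docset of weight $h$ gives a derivation. Now apply Lemma 1. ∎

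**Lemma 4.** *If a class is tame, then so is the class obtained from it by adding parallel elements.*

*Proof.* Let $(R,W)$ be $(k,\Delta)$-bounded, and let $E_0\subseteq E$ be the set of original elements. We may assume that all copies of an element have the same column in $R$. Call an element of $E_0$ **flexible** if it and its copies do not all have the same column in $W$.

A circuit $g_0$ supported in $E_0$ contains at most $2k\Delta$ flexible elements. Otherwise, more than $2\Delta$ of them vary in the same row of $W$. Choosing copies to maximize and to minimize that row would then give two circuits whose weights differ by more than $2\Delta$.

List the circuits formed by two copies of one element. Every other circuit $g$ arises from some $g_0$ by choosing copies. Let $F$ be the set of flexible elements of $g_0$, and let $g'$ be the corresponding part of $g$. Restrict $(R,W)$ to $E_0$ and append to $W$ the unit rows indexed by $F$. This pair has a circuit formulation of polynomial size. Modify its set for the weight $(Wg_0,g_0|_F)$ as follows:

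1. Keep only the vectors that vanish on the flexible elements outside $F$. This selects a face.
2. Replace the coordinates in $F$ by $\hat g'$.
3. Regard each remaining coordinate as a symbol that generates the corresponding unit vector of any one of its copies.

The resulting rule generates $\hat g$, and every $y$ it generates satisfies $R\bar y=0$ and $W\bar y=Wg$. The rule depends only on $Wg$ and $g'$, for which there are polynomially many choices. Apply Lemma 1. ∎

For the next three lemmas, let $(R,W)$ be $(k,\Delta)$-bounded, and fix a rooted tree for $M(R)$ as in (D1) or (D2). For a node $t$, let $E_t$ be the set of elements of $E$ in its piece, and let $X_t$ be the set of elements of $E$ in its subtree. If $t$ is not the root, let $T_t$ be the set shared with its parent, and put $U_t:=\operatorname{span}T_t$.

A **strand** of $X_t$ is a vector $\gamma\in\{0,\pm1\}^{X_t}$ with independent support such that $R\gamma\in\pm T_t$ and $\operatorname{span}(\operatorname{supp}\gamma)\cap U_t$ is a line. For a graph glued along a triangle, a strand is a path that joins two corners and avoids the third.

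**Lemma 5.** *Let $\gamma\in\{0,\pm1\}^{X_t}$ be nonzero with independent support and $R\gamma\in U_t$. Then $\gamma$ is a strand or the sum of two strands with disjoint supports.*

*Proof.* If $|T_t|=1$, this follows from (F1). Let $T_t=\{p_1,p_2,p_3\}$ and $I:=\operatorname{supp}\gamma$.

Suppose that $\operatorname{span}I\cap U_t$ is a line. For any two columns $p,p'$ of $T_t$, the flows on $I\cup\{p,p'\}$ form a line. By (F1), the coordinates of $R\gamma$ with respect to $p,p'$ lie in $\{0,\pm1\}$. This excludes $\pm(p_1-p_2)=\pm(2p_1+p_3)$, so $R\gamma\in\pm T_t$ and $\gamma$ is a strand.

Otherwise, $p_j=R\gamma_j$ for unique vectors $\gamma_j\in\{0,\pm1\}^I$. They satisfy $\gamma_1+\gamma_2+\gamma_3=0$, and $\gamma=\sum_j a_j\gamma_j$ for some reals $a_j$. Each element of $I$ lies in the supports of exactly two of them, say $\gamma_i$ and $\gamma_j$, and its entry in $\gamma$ is $\pm(a_i-a_j)$. The three differences cannot all be $\pm1$. Hence, two of the vectors, say $\gamma_1$ and $\gamma_2$, have disjoint supports, and $\gamma=\pm\gamma_1\pm\gamma_2$. Every vector on $I$ with image in $U_t$ is a combination of $\gamma_1$ and $\gamma_2$, so both are strands. ∎

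Fix a basis among the columns in $E\setminus X_t$, and let $\delta_t(u)$ be the expression of $u\in U_t$ in this basis. Suppose that $\gamma\in\mathbb R^{X_t}$ has independent support and that $R\gamma$ is a signed sum of at most two columns of $T_t$. Then $f:=\gamma-\delta_t(R\gamma)$ is an integer flow with $\|f\|\le2$ by (F1), and $\nu(f)\le2$ by (2). Thus, (1) gives
$$\|W\gamma-W\delta_t(R\gamma)\|\le4\Delta.\tag{3}$$

The **torso** at $t$ is the pair $(R_t,W_t)$ with the following columns:

- the columns of $(R,W)$ indexed by $E_t$;
- for each child $i$, one column for every value $(R\gamma,W\gamma)$ taken by a strand $\gamma$ of $X_i$;
- if $t$ is not the root, the **parent columns** $(p,W\delta_t(p))$ for $p\in T_t$.

By (3), each child contributes a bounded number of columns. The matrix $R_t$ is TU, and $M(R_t)$ arises from the piece at $t$ by deleting elements and adding parallel elements. In case (D1) nothing is deleted, because the expression of $T_i$ in a basis of $X_i$ is a strand.

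**Lemma 6.** *Every torso is $(k,100k\Delta^2)$-bounded.*

*Proof.* Let $c$ be a circuit of $R_t$. The columns of $\operatorname{supp}c$ that come from one child form a **group**, and so do its parent columns. If a group is dependent, then it is all of $\operatorname{supp}c$ and has at most three columns. In that case, (3) and the linearity of the maps $\delta_i$ and $\delta_t$ give $\|W_tc\|\le12\Delta$.

Assume that all groups are independent, so each has at most two columns. Let $u_i$ be the contribution of the group of child $i$ to $R_tc$, and let $u_t$ be that of the parent columns. Let $I$ be the set of children whose groups have two columns. Define a flow $g$ of $R$ as follows:

- on $E_t$, let $g$ agree with $c$;
- on $X_i$ for a group with one column, use a strand for that column, with the sign given by $c$;
- on $X_i$ for $i\in I$, use **any** vector $\gamma_i$ with independent support and $R\gamma_i=u_i$;
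- on $E\setminus X_t$, use $\delta_t(u_t)$.

All other entries are zero. By (F1), $g$ is integral and $\|g\|\le2$.

A flow $f$ supported in $\operatorname{supp}g$ is determined by $f|_{E_t}$ and the vectors $Rf|_{X_i}\in U_i$ and $Rf|_{E\setminus X_t}\in U_t$. The vector $Rf|_{X_i}$ lies in the span of the group of $i$. For a group with one column, this is the defining property of a strand. The vector $Rf|_{E\setminus X_t}$ lies in the span of the parent group and at most one more column. As $c$ is a circuit, it follows that $\nu(g)\le2$. By (1),
$$\|Wg\|\le4\Delta\quad\text{for every choice of the vectors }\gamma_i.\tag{4}$$

Call $i\in I$ **rigid** if all choices of $\gamma_i$ have the same weight. The choices for different children can be made independently. Hence, (4) shows that at most $8k\Delta$ members of $I$ are not rigid.

*Claim.* If $i\in I$ is rigid, then every flow supported in $X_i$ has weight $0$.

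*Proof of Claim.* Since $I\ne\varnothing$, we are in case (D2), and $M(R)$ is $3$-connected. Consider the matroid of the vectors $X_i\cup\{u_i\}$. Let $X'\cup\{u_i\}$ be the component containing $u_i$, and let $X'':=X_i\setminus X'$. The span of $X''$ meets $\operatorname{span}(X'\cup\{u_i\})$ only in $0$. Therefore, it meets $\operatorname{span}X'+U_i$ in dimension at most one. By (2), this intersection contains $\operatorname{span}X''\cap\operatorname{span}(E\setminus X'')$. As $|E\setminus X_i|\ge2$, $3$-connectivity gives $|X''|\le1$. There are no loops, so the support $C$ of any circuit in $X_i$ lies in $X'$.

Take a minimal dependent set $C'\subseteq X'\cup\{u_i\}$ that contains $u_i$ and meets $C$. Take a minimal $J\subseteq C'\setminus(C\cup\{u_i\})$ with $u_i\in\operatorname{span}(J\cup C)$. Then $u_i\notin\operatorname{span}J$, and $C$ is the only minimal dependent set in $J\cup C$. The solutions of $R\gamma=u_i$ supported in $J\cup C$ thus form a line whose direction is the circuit on $C$.

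Each coordinate in $C$ vanishes at one point of this line, and that point has independent support. These points are not all equal, because $u_i\notin\operatorname{span}J$. Hence, the circuit is a multiple of the difference of two choices of $\gamma_i$, and its weight is $0$. Circuits span the flows, so the claim follows. ⋄

For $i\in I$, the contribution of its group to $W_tc$ is the weight of a signed sum of two strands, and this sum has image $u_i$. If $i$ is rigid, the contribution equals $W\gamma_i$ by the claim. Otherwise, it differs from $W\gamma_i$ by at most $12\Delta$ by (3). All other contributions to $W_tc$ and $Wg$ agree. Therefore,
$$\|W_tc\|\le4\Delta+8k\Delta\cdot12\Delta\le100k\Delta^2.\qquad∎$$

The bound in Lemma 6 is derived directly from $(R,W)$, so it does not grow with the depth of the tree.

**Lemma 7.** *If the matroids of all torsos lie in a fixed tame class, then $(R,W)$ has a circuit formulation of polynomial size.*

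*Proof.* Append to each $W_t$ the unit rows of the parent columns. By Lemma 6, the resulting pairs have circuit formulations of polynomial size.

Create a symbol $(t,p,h)$ for each value $(p,h)=(R\gamma,W\gamma)$ of a strand of $X_t$. Order these symbols from the leaves to the root, and add a final symbol for each $h$ with $\|h\|\le\Delta$.

Consider a set in the circuit formulation at $t$. Read its coordinates for $E_t$ as atoms. Read its two coordinates for a column $(p,h)$ of child $i$ as the symbols $(i,p,h)$ and $(i,-p,-h)$. Drop its parent coordinates. Because of the appended rows, all remaining vectors have the same image $(p',h')$ under $(R_t,W_t)$. Make this set a rule for $(t,p',h')$ if that is a symbol. If $p'=0$ and $\|h'\|\le\Delta$, make it a rule for the final symbol $h'$.

By induction, every $y$ generated by $(t,p,h)$ satisfies $R\bar y=p$ and $W\bar y=h$. The same holds for the final symbols, with $p=0$.

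Next, we show by induction that $(t,R\gamma,W\gamma)$ generates $\hat\gamma$ for every strand $\gamma$ of $X_t$. For each child $i$, equation (2) gives $R\gamma|_{X_i}\in U_i$. By Lemma 5, $\gamma$ splits into strands of the children and single entries in $E_t$, all with disjoint supports. The images of these parts are linearly independent and add up to $R\gamma$. Together with a parent column, they form a circuit of $R_t$, and this circuit yields the required derivation.

Finally, let $g$ be a circuit of $R$, and let $t$ be the lowest node with $\operatorname{supp}g\subseteq X_t$. The restriction of $g$ to each child has independent support, so $g$ splits in the same way. A dependency among the images of its parts gives a flow supported in $\operatorname{supp}g$, which is a multiple of $g$. Thus, the parts form a circuit of $R_t$, and the final symbol $Wg$ generates $\hat g$. Apply Lemma 1. ∎

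**Proposition 1.** *The class of all regular matroids is tame.*

*Proof.* A minor-closed class of regular matroids is tame if its $3$-connected members form a tame class. Indeed, every circuit lies in one component, and each component with at least three elements is handled by (D1) and Lemmas 4 and 7.

This observation and Lemma 3 show that the cographic matroids are tame. The graphic matroids are tame by Lemma 2. Both classes are closed under deletion and under adding parallel elements. Hence, (D2) and Lemma 7 show that the $3$-connected regular matroids are tame. A second use of the observation completes the proof. ∎

## 5 A proof of Theorem 1

We begin with the reformulation in slack variables from [19]. Choose a nonsingular $n\times n$ row submatrix $A_B$, and let $A_N$ consist of the other rows. By Condition (i), the matrix $R:=[\,-A_NA_B^{-1}\ \ I_{m-n}\,]$ is TU, and its kernel is $\operatorname{span}(A)$. Condition (ii) gives $D\le\Delta$.

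Define the integer matrix $W^*:=[\,DA_B^{-1}\ \ 0\,]$. By Condition (iii), the map $x\mapsto b-Ax$ is an affine isomorphism from $\mathcal P_I(A,b)$ to
$$\mathcal Q:=\operatorname{conv}\{y\in\mathbb Z_+^m: Ry=0,\ W^*y\equiv W^*b \pmod D\}.$$

The image of $\mathbb Z^m$ under $W^*$ modulo $D$ is a group of order $D$, because it is isomorphic to $\mathbb Z^n/A_B\mathbb Z^n$. We can choose $k\le\log_2D$ coordinates on which this group projects injectively: as long as the kernel is nontrivial, a suitable further coordinate at least halves it. Let $W$ consist of the corresponding rows of $W^*$. Replacing $W^*$ by $W$ does not change $\mathcal Q$.

We claim that $(R,W)$ is $(k,\Delta)$-bounded. Let $g=Ax$ be a circuit of $R$. The rows of $A$ on which $g$ vanishes have rank $n-1$. Take $n-1$ independent such rows and one row on which $g$ is $\pm1$. They form a submatrix with determinant $\pm D$. By Cramer's rule, the entries of $W^*g=Dx$ are, up to sign, subdeterminants of $A$ of order $n-1$. Condition (ii) proves the claim.

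Proposition 1 now gives a circuit formulation $(\mathcal Y_h)$ of polynomial size. Define
$$\mathcal Q_h:=\operatorname{conv}\{y:(y,0)\in\mathcal Y_h\}\qquad\text{and}\qquad\mathcal K:=\{y\ge0:Ry=0\}.$$
Each $\mathcal Q_h$ is the projection of a face of $\operatorname{conv}\mathcal Y_h$. We may assume $\mathcal Q\ne\varnothing$, and we claim that
$$\mathcal Q=\mathcal K+\operatorname{conv}\bigcup\big(\mathcal Q_{h_1}+\dots+\mathcal Q_{h_j}\big),\tag{5}$$
where the union is over $0\le j<D$ and $h_1+\dots+h_j\equiv Wb\pmod D$.

The right-hand side lies in $\mathcal Q$, because $\mathcal K$ is the recession cone of $\mathcal Q$. Conversely, let $y$ be one of the integer vectors defining $\mathcal Q$. By (F2), it is a sum of nonnegative circuits. Among any $D$ of these circuits, some nonempty subfamily has weight $0$ modulo $D$, by the pigeonhole principle applied to partial sums. Move such subfamilies into $\mathcal K$ until fewer than $D$ circuits remain. This proves (5).

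The number of terms in (5) is bounded in terms of $\Delta$. By Lemma 1, $\mathcal Q$ has an extended formulation of size polynomial in $m$. ∎

*Proof of Corollary 1.* Let $A\bar x=b$. By Cramer's rule, $\det(A_B)\,\bar x$ is integral for every nonsingular $n\times n$ submatrix $A_B$. If these determinants take two different absolute values, then the two values are coprime and $\bar x$ is integral. A rational cone with an integral apex is its own integer hull. Otherwise, Theorem 1 applies. ∎

## 6 Necessity of Conditions (ii) and (iii)

### 6.1 Necessity of Condition (ii)

The example of Cevallos et al. [7] satisfies Conditions (i) and (iii) with $D=2$, as is checked in [19]. Its extension complexity is superpolynomial. Hence, neither Theorem 1 nor Corollary 1 remains true if only the $n\times n$ subdeterminants are bounded.

### 6.2 Necessity of Condition (iii) in Corollary 1

We now prove Theorem 2. Its constraint matrix is not strictly bimodular, so we do not decide whether Condition (iii) is needed when both (i) and (ii) hold. The notation in this subsection is independent of Sections 4 and 5.

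Rothvoss [21] bounds the nonnegative rank of the matching slack matrix by comparing entries with different small slacks. The next lemma follows this idea in its information-theoretic form [6, 12], with the direct sum argument of [5]. It differs in that each pair moves through a long sequence of states. This will allow the pairs to be routed through a grid.

Let $N=2q+3$ with $q\ge1$. A **schedule** is a map $t$ from the two-element subsets of $\{1,\dots,N\}$ to $\{0,\dots,7\}$ whose support consists of disjoint pairs. A set **avoids** $t$ if it is disjoint from these pairs. For schedules $s$ and $t$, write $s\preceq t$ if $t-s$ takes values in $\{0,1\}$. Let $e_P$ be the schedule with value $1$ on the pair $P$ and $0$ elsewhere.

**Lemma 8.** *Let vectors $f(s,Z),g(t)\in\mathbb R_+^r$ be given for all schedules $s,t$ and all sets $Z\subseteq\{1,\dots,N\}$ of odd size that avoid $s$. Suppose that*

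*(a) $f(s+7e_P,Z)=f(s,Z\cup P)$ whenever $P$ avoids $s$ and is disjoint from $Z$, and*

*(b) $f(s,Z)^\top g(t)=|Z|-1$ whenever $s\preceq t$ and $Z$ avoids $t$.*

*Then $r\ge2^{\Omega(N)}$.*

*Proof.* Say that a pair $P$ is in **state** $j\in\{0,\dots,14\}$ if $(s_P,t_P)=(\lfloor j/2\rfloor,\lceil j/2\rceil)$. Consecutive states differ in only one of $s_P$ and $t_P$.

Choose uniformly a triple $H$, an ordered partition $P_1,\dots,P_q$ of the other elements into pairs, $d\in\{0,\dots,13\}^q$, and $\xi\in\{0,1\}^q$. Put $P_l$ in state $d_l+\xi_l$. Then draw an index $\iota$ that equals $i$ with probability $f_i(s,H)g_i(t)/2$. By (b), this is a probability distribution.

Given $H$, the pairs, and $d$, the bits $\xi_l$ are independent. Hence, their mutual informations with $\iota$ add up to at most $\ln r$. By symmetry, the expected mutual information of $\xi_1$ and $\iota$ is at most $(\ln r)/q$. By the inequalities of Pinsker and Jensen, the laws of $\iota$ for $\xi_1=0$ and $\xi_1=1$ have expected $\ell_1$-distance at most
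$$\eta:=\sqrt{8(\ln r)/q}.$$

Now condition on the five-element set $Y:=H\cup P_1$ and on $(P_l,d_l)_{l\ge2}$. Let $s',t'$ be the random schedules on $P_2,\dots,P_q$. They are independent, because each bit affects only one of them. For each of the ten pairs $P\subseteq Y$, define
$$\alpha^P(a):=\mathbb E\,f(s'+ae_P,Y\setminus P),\qquad\beta^P(a):=\mathbb E\,g(t'+ae_P),$$
$$\omega_i^P(j):=\alpha_i^P(\lfloor j/2\rfloor)\,\beta_i^P(\lceil j/2\rceil),\qquad V_i^P:=\sum_{j=0}^{13}|\omega_i^P(j+1)-\omega_i^P(j)|.$$
The vector $\omega^P(j)$ is twice the law of $\iota$ when $P_1=P$ is in state $j$. There are $140$ equally likely choices of $(P_1,d_1)$. Thus, the expectation of $\sum_{P,i}V_i^P$ is at most $280\eta$. We show that this sum is always at least $4$, which proves the lemma.

By (a), the number $\mu_i:=\alpha_i^P(7)\beta_i^P(0)$ does not depend on $P$. By (b) with $Z=Y$, we have $\sum_i\mu_i=4$.

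Call $i$ **positive for $P$** if $\omega_i^P(j)>0$ for all $j$. If $P,P'\subseteq Y$ are disjoint, then (a) and (b) with $Z=Y\setminus(P\cup P')$ give $\alpha^{P'}(0)^\top\beta^P(7)=0$. Hence, no index is positive for two disjoint pairs. It follows that each index is positive for at most four pairs.

If $i$ is not positive for $P$, then $\omega_i^P(0)\le V_i^P$. If it is, then, writing $\omega:=\omega_i^P$,
$$\mu_i=\omega(0)\prod_{j\text{ odd}}\frac{\omega(j+1)}{\omega(j)}\ \ge\ \omega(0)\prod_{j=0}^{13}\min\Big\{1,\frac{\omega(j+1)}{\omega(j)}\Big\}\ \ge\ \omega(0)-V_i^P.$$
For the last step, note that the partial product before factor $j$ is at most $\omega(j)$. That factor therefore lowers it by at most $|\omega(j+1)-\omega(j)|$. Summing over $i$ and $P$ gives $4\cdot4\ge10\cdot2-\sum_{P,i}V_i^P$, as required. ∎

**A flow polytope on the Möbius band.** Our construction is modeled on Escher walls [20]. Let $L:=20N+10$. Take the grid on $\{0,\dots,L\}^2$, with edges directed rightward and upward. Add **twist edges** joining $(L,y)$ to $(0,L-y)$, and regard each of them as leaving both of its ends. For a vector $z$ on the edges, let $\operatorname{div}z(p)$ be the outflow minus the inflow at $p$. If $z$ is integral and $\partial S$ is the set of edges with exactly one end in $S$, then
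$$\sum_{p\in S}\operatorname{div}z(p)\equiv\sum_{e\in\partial S}z_e\pmod2.\tag{6}$$

The **junctions** are the points $(10a,10b)$ with $1\le a,b\le2N$. For $1\le v\le N$, **terminal** $v$ is the point $(3,10v)$. The **sources** are the terminals and the points three steps to the right of or above a junction. The **sinks** are the points three steps to the left of or below a junction.

Let $\kappa$ be an absolute constant, chosen below. Let $\mathcal F$ be the convex hull of the pairs $(z^+,z^-)$ with entries in $\{0,\dots,\kappa\}$ such that $\operatorname{div}(z^+-z^-)$ is in $\{0,1\}$ at sources, in $\{0,-1\}$ at sinks, and $0$ elsewhere.

**Lemma 9.** *If $\kappa$ is a large enough absolute constant, then $\operatorname{xc}(\mathcal F)\ge2^{\Omega(N)}$.*

*Proof.* The **track** of a pair $P=\{u<v\}$ starts at terminal $u$. It runs right to $(10v,10u)$, up to $(10v,L-10v)$, right to the boundary, across the twist edge to $(0,10v)$, and right to terminal $v$. The unit flow along it has divergence $1$ at both terminals and $0$ elsewhere. Tracks of disjoint pairs use different grid lines. They meet only at junctions through which both run straight.

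Cut each track at the sources and sinks on it. The resulting paths are **joints** if they contain a junction, and **links** otherwise. For a schedule $t$, let $z^t$ be the sum over all pairs $P$ of

- zero, if $t_P\le1$;
- the unit flow restricted to the links of $P$, if $2\le t_P\le4$;
- the unit flow on the whole track of $P$, if $t_P\ge5$.

This vector satisfies the divergence constraints of $\mathcal F$.

For a schedule $s$, define a family $\mathcal B(s)$ of **boxes** as follows.

1. If $s_P=1$, include the vertex set of every link of $P$. The last link gives two boxes, one on each side of its twist edge.
2. Include the **square** $c+\{-4,\dots,4\}^2$ around a junction $c$ if a horizontal edge and a vertical edge at $c$ both lie on tracks whose $s$-value is in $\{3,4,5\}$.
3. If $s_P=4$, include the vertex set of every joint of $P$ whose junction has no square. Such a joint is straight.

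*Claim.* Fix $t$. Two distinct boxes in $\bigcup_{s\preceq t}\mathcal B(s)$ have $\ell_\infty$-distance at least $2$, unless they are a square and a joint with the same junction.

*Proof of Claim.* Each grid line carries at most one track of $t$, and two schedules $s,s'\preceq t$ differ by at most $1$ on every pair. By the coordinates of the boxes, only two other situations need to be excluded.

The first is a link next to a joint on its line, or next to a square centered on its line. The track on that line would have value $1$ in one schedule and at least $3$ in another, which is impossible.

The second is a horizontal joint from $s$ and a vertical joint from $s'$ at the same junction. The vertical track has $s'$-value $4$, so its $s$-value is in $\{3,4,5\}$. Then $\mathcal B(s)$ contains the square instead of the horizontal joint. ⋄

We next define a point $x^t\in\mathcal F$ that vanishes on all grid edges with exactly one end in a box from the claim. For link boxes, $z^t$ already has this property, because the corresponding pair has $t_P\le2$.

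Let $Q$ be a square or a joint box. For each track through its junction, $Q$ contains both ends of that track's joint or neither. Hence, $z^t$ has net outflow zero from $Q$. Let $Q^+$ be the set of points within $\ell_\infty$-distance $1$ of $Q$. Both $Q$ and $Q^+\setminus Q$ induce connected subgraphs. Therefore, any integer values on $\partial Q$ with net outflow zero extend to an integer circulation inside $Q^+$, with entries bounded by the $\ell_1$-norm of those values.

Subtract such circulations, first for all squares and then for all joints. By the claim, no step disturbs a boundary that has already been cleared. In particular, if a joint $Q$ lies in a square, then so does $Q^+$. The boxes have bounded size and there are two rounds, so the entries stay below an absolute constant $\kappa$. Let $x^t$ consist of the positive and negative parts of the result. Its divergence is that of $z^t$.

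Now let $Z$ have odd size and avoid $s$. Let $S$ be the set of vertices in no box of $\mathcal B(s)$. It contains the terminals in $Z$, and $\partial S$ contains no twist edge. Set $\varphi:=\operatorname{div}z^s+\mathbf 1_Z$, and consider
$$\sum_{e\in\partial S}(z_e^++z_e^-)+\sum_{p\in S}\big|\operatorname{div}(z^+-z^-)(p)-\varphi(p)\big|\ \ge\ 1.\tag{7}$$
The left-hand side is affine on $\mathcal F$, because $\varphi(p)$ is an endpoint of the range allowed at $p$. By (6), its value at an integer point is congruent to $\varphi(S)$ modulo $2$. Applying (6) to $x^s$ shows that $\varphi(S)\equiv|Z|\equiv1$. Hence, (7) is valid for $\mathcal F$.

Suppose that $s\preceq t$ and that $Z$ avoids $t$. At $x^t$, the first sum in (7) vanishes. The divergences of $z^s$ and $z^t$ differ only for pairs with $(s_P,t_P)\in\{(1,2),(4,5)\}$, and then only inside boxes of $\mathcal B(s)$. Thus, the slack of (7) at $x^t$ is $|Z|-1$.

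A pair with value $7$ has no effect on the boxes and adds $1$ to $\varphi$ at its two terminals. So $(s+7e_P,Z)$ and $(s,Z\cup P)$ give the same inequality. By the theorem of Yannakakis [24], the slacks of valid inequalities at points of $\mathcal F$ have a nonnegative factorization of dimension at most $\operatorname{xc}(\mathcal F)+1$. Lemma 8 applies to this factorization. ∎

*Proof of Theorem 2.* For $0\le c\le d$, we use a plane bipartite gadget with $d$ black boundary vertices. Its boundary vertices have degree at most $2$, and its other vertices have degree at most $3$. Deleting a set of boundary vertices leaves a graph with a perfect matching exactly when the set has size $c$.

For $c=0$, take $d$ disjoint edges. For $c\ge1$, take a path $b_1w_1b_2\cdots w_{d-1}b_d$ with boundary vertices $b_i$, and join $w_i$ to the $i$th boundary vertex of the gadget for $(c-1,d-1)$. There are $c$ more black than white vertices, so the size condition is necessary. For sufficiency, choose a deleted vertex $b_j$. Match each remaining $b_i$ to $w_i$ if $i<j$, and to $w_{i-1}$ if $i>j$. The $c-1$ unmatched white vertices of the path are matched into the smaller gadget, and induction applies.

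Split each coordinate of $\mathcal F$ into $\kappa$ parallel $0/1$ variables, reversing directions for $z^-$. Add one $0/1$ variable entering each source and one leaving each sink. The constraint at a grid vertex becomes
$$\sum_{a\text{ leaving}}x_a+\sum_{a\text{ entering}}(1-x_a)=\text{the number of entering variables}.$$
Replace the vertex by the gadget for this equation, with one boundary vertex for each term. Connect the gadgets as follows.

- For a variable on a grid edge, join its two boundary vertices by a path through a new white vertex.
- For a variable on a twist edge, join them by a single edge.
- For a source or sink variable, attach a new white vertex, which we call **free**.

The resulting graph $G$ is subcubic and has $n=\Theta(N^2)$ nodes. The matchings that cover all nodes except possibly the free ones form a face of its matching polytope. This face maps affinely onto $\mathcal F$, so Lemma 9 gives the lower bound $2^{\Omega(\sqrt n)}$.

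The graph $G$ embeds in the Möbius band, and only its twist edges join nodes of the same color. Thus, every odd cycle uses an odd number of twist edges and is one-sided. Any two one-sided closed curves in the Möbius band intersect, so $\operatorname{ocp}(G)\le1$.

Finally, $G$ has $O(N)$ twist edges. Fixing which of them are used writes the matching polytope as the convex hull of $2^{O(N)}$ translates of bipartite matching polytopes. This gives the upper bound $2^{O(\sqrt n)}$. ∎

## 7 Extended formulations for TU cones with side constraints

We finish with the proof of Corollary 2. Define $R$ as in Section 5. Since $A$ is TU, the map $x\mapsto y=-Ax$ is a bijection from $\mathbb Z^n$ to the integer flows of $R$. Moreover, $Cx=Wy$ for the integer matrix $W:=[\,-CA_B^{-1}\ \ 0\,]$. If $y$ is a circuit, then by Cramer's rule each entry of $Wy$ is, up to sign, the determinant of $n-1$ rows of $A$ and one row of $C$. Hence, $(R,W)$ is $(k,\Delta)$-bounded.

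Define $\mathcal Q_h$ as in Section 5, let $\mathcal H$ be the set of weights with $\mathcal Q_h\ne\varnothing$, and set
$$\Lambda:=\operatorname{conv}\Big\{\lambda\in\mathbb Z_+^{\mathcal H}:\sum_h\lambda_hh\le d\Big\}.$$
For fixed $k$ and $\Delta$, only finitely many constraint matrices occur here. By [22, Theorem 17.4], the number of inequalities needed to describe $\Lambda$ is therefore bounded independently of $d$.

The image of the integer hull under $x\mapsto-Ax$ is
$$\Big\{\sum_h y^h:\ \lambda\in\Lambda,\ \ y^h\in\lambda_h\mathcal Q_h\text{ for all }h\in\mathcal H\Big\}.$$
Indeed, this set is convex, and it contains every feasible integer vector $y$ by (F2). Conversely, each of its points is a convex combination of sums $\sum_h\lambda_hv^h$ in which $\lambda\in\Lambda$ is integral and $v^h$ is a vertex of $\mathcal Q_h$. These sums are feasible integer vectors. By Proposition 1, the displayed description has size polynomial in $m$. ∎

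## References

1. Aprile, M., Fiorini, S.: Regular matroids have polynomial extension complexity. Mathematics of Operations Research 47 (2022). arXiv:1909.08539
2. Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M., Weltge, S., Yuditsky, Y.: Integer programs with nearly totally unimodular matrices: the cographic case. In: SODA (2025). arXiv:2407.09477
3. Artmann, S., Weismantel, R., Zenklusen, R.: A strongly polynomial algorithm for bimodular integer linear programming. In: STOC, 1206–1219 (2017)
4. Barahona, F.: On cuts and matchings in planar graphs. Mathematical Programming 60, 53–68 (1993)
5. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68, 702–732 (2004)
6. Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. In: SODA (2015)
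7. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: SODA, 788–807 (2018)
8. Conforti, M., Fiorini, S., Huynh, T., Weltge, S.: Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. Mathematical Programming 192, 547–566 (2022)
9. Dinitz, M., Kortsarz, G.: Matroid secretary for regular and decomposable matroids. SIAM Journal on Computing 43 (2014)
10. Fiorini, S., Joret, G., Weltge, S., Yuditsky, Y.: Integer programs with bounded subdeterminants and two nonzeros per row. In: FOCS 2021, 13–24 (2022)
11. Gerards, A.M.H.: Compact systems for T-join and perfect matching polyhedra of graphs with bounded genus. Operations Research Letters 10, 377–382 (1991)
12. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM Journal on Computing 47 (2018)
13. Grossman, J., Kulkarni, D., Schochetman, I.: On the minors of an incidence matrix and its Smith normal form. Linear Algebra and its Applications 218, 213–224 (1995)
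14. Jia, X., Svensson, O., Yuan, W.: The exact bipartite matching polytope has exponential extension complexity. In: SODA, 1635–1654 (2023)
15. Kaibel, V., Loos, A.: Branched polyhedral systems. In: IPCO (2010)
16. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Operations Research 38, 127–138 (1990)
17. Nägele, M., Nöbel, C., Santiago, R., Zenklusen, R.: Advances on strictly $\Delta$-modular IPs. In: IPCO, 393–407 (2023)
18. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
19. Paat, J., Walsh, Z., Xu, L.: Extended formulations for the integer hull of strictly $\Delta$-modular cographic polyhedral cones. arXiv:2311.06017 (2023)
20. Reed, B.: Mangoes and blueberries. Combinatorica 19, 267–296 (1999)
21. Rothvoss, T.: The matching polytope has exponential extension complexity. Journal of the ACM 64 (2017)
22. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
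23. Seymour, P.: Decomposition of regular matroids. Journal of Combinatorial Theory, Series B 28, 305–359 (1980)
24. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43, 441–466 (1991)
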